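# Noise Thresholds for Greedy Agglomerative Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agglomerative clustering is thought to break down under noise that spectral clustering tolerates, because its first merges rest on single similarities and are never undone. We show that this is false for sum linkage, the greedy rule that merges the two clusters of largest total similarity. Consider $n$ points in two planted clusters, with similarity gap $\gamma$ and Gaussian noise of scale $\sigma$. Over polynomially large noise levels, we find the number of misclustered points to first order. Their fraction vanishes if and only if $\sigma=o(\gamma\sqrt{n/\log n})$, which is the scale of the minimax threshold for exact recovery. With a small positive offset in the similarities, the algorithm has a sharp threshold at exactly $\gamma\sqrt{n/\log n}$. The proof represents the algorithm as a system of Brownian particles removed at a free boundary, and computes the rate at which that system breaks symmetry.

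## 1 Introduction

Hierarchical clustering algorithms work from the top down or from the bottom up. Balakrishnan, Xu, Krishnamurthy and Singh [2] proved that a top-down spectral method tolerates noise growing polynomially with the number of points. They also located the minimax threshold for one split at $\sigma\asymp\gamma\sqrt{n/\log n}$. In their experiments, single, average and complete linkage collapsed at far lower noise.

There is an apparent reason for the collapse. When $\sigma/\gamma$ is a power of $n$, even the most similar pair of points belongs to the same cluster with probability only $1/2+o(1)$. A bottom-up algorithm therefore starts with coin flips, and it cannot revise them.

We show that one of the standard greedy algorithms succeeds anyway. Its early mistakes leave a small random imbalance in one cluster. The greedy rule amplifies this imbalance exponentially, until the cluster attracts points from one side only.

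Our contributions are:

- We give an asymptotically exact formula for the number of errors of sum linkage, run from singletons. To our knowledge, this is the first recovery guarantee at polynomial noise for a linkage algorithm applied directly to the similarities.
- We determine the noise threshold of the algorithm and its limiting error fraction near that threshold.
- We show that sum linkage, followed by reassignment of single points, attains the information-theoretic threshold for exact recovery, including the constant.

## 2 Related Work and Definitions

Sum linkage is the greedy additive edge contraction algorithm for correlation clustering [13]. It is also the greedy modularity algorithm of Newman [16, 4], with a constant in place of the degree-based null model. We know of no earlier analysis of either algorithm at high noise in a planted model.

For the noise model of [2], Ghoshdastidar et al. [12] prove exact recovery by single and complete linkage when $\sigma\lesssim\gamma/\sqrt{\log n}$. They show that single linkage needs this condition. Bottom-up guarantees at higher noise begin with a global step, such as a kernel that compares whole rows [12], a singular value decomposition [5], or a flat clustering [9].

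Condon and Karp [7] designed a multi-phase greedy algorithm for planted partitions with gap $n^{-1/2+\epsilon}$. Amplification of a random imbalance also drives their analysis. Their algorithm processes vertices in an order that keeps each decision fresh. Sum linkage always takes the best candidate, so every candidate carries the history of its earlier rejections. Cohen-Addad et al. [6] analyze the local moves of the Louvain method from a random bisection, for gaps $n^{-1/6+\epsilon}$.

A cluster that keeps absorbing its best neighbor follows a maximum adjacency ordering [15]. We compare this ordering with the solution of an inverse first-passage problem, using a theorem of Ekström and Janson [10]. The connection between that problem and removal of the highest particle is known [14], and our Lemma 7 adapts the barrier method of [8]. Our test functions are the classical ones for first-passage equations [17]. The new part is the analysis of the feedback between two classes of particles.

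### 2.1 Definitions

We work with one block-constant split, as in the minimax analysis of [2], and draw the labels independently.

**Definition 1** *A **noisy split** is a symmetric matrix with zero diagonal and entries*
$$W_{ij}=\nu+\tfrac{\gamma}{2}x_ix_j+\sigma Z_{ij}\qquad(i<j).$$
*The labels $x_i$ are uniform on $\{\pm1\}$, the $Z_{ij}$ are standard Gaussian, and all are independent. We call $\gamma$ the gap and $\nu$ the offset.*

**Definition 2** *The **gain** of two disjoint sets is $W(P,Q)=\sum_{i\in P,j\in Q}W_{ij}$. The **error** of a partition into two sets is the number of misclustered points, minimized over the two ways of naming the sets.*

## 3 Algorithms and Main Results

**Algorithm 1** SUM-LINKAGE

> **input** similarity matrix $W$
> $\mathcal C\leftarrow\{\{1\},\dots,\{n\}\}$
> While $|\mathcal C|>2$, merge the two members of $\mathcal C$ with the largest gain.
> **output** $\mathcal C$

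The output is the top split of the dendrogram. We write $\mathrm{err}$ for its error and make two assumptions.

**Assumption 1** *(High noise) $n^{c_0}\le\sigma/\gamma=o(\sqrt n)$ for a constant $c_0>0$.*

**Assumption 2** *(Centering) $0\le\nu=o(\gamma)$.*

Assumption 2 does not require knowing the baseline similarity. Subtract the mean off-diagonal entry, and add one independent $\mathcal N(\nu,\sigma^2/\binom n2)$ number to all off-diagonal entries. The result is within total variation distance $O(\gamma/\sigma)$ of Definition 1.

Our results are stated in terms of
$$T=\frac{2\sigma^2}{\gamma^2}\left(\sqrt{\log\frac{n\gamma}{\sigma}}-\sqrt{\log\frac{n\gamma^2}{\sigma^2}}\right)^2,\qquad \sigma_*=\gamma\sqrt{\frac n{\log n}}.$$

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $\limsup T/n<1/2$. Then*
$$\mathrm{err}=(1+o_P(1))\,T/2.$$
*If $\nu\sqrt n/\sigma\to\infty$, this holds whenever $\limsup T/n<1$.*

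**Theorem 2** *Suppose Assumptions 1 and 2 hold and $\sigma/\sigma_*\to r\in[0,\infty]$. If $\nu\sqrt n/\sigma\to\infty$, then*
$$\mathrm{err}/n\longrightarrow\tfrac12\min(r^2,1)\quad\text{in probability}.$$
*Without the extra condition on $\nu$, the same limit holds for $r^2<1/2$, and $\mathrm{err}/n\ge1/4-o_P(1)$ otherwise. In either case, $\mathrm{err}=o_P(n)$ if and only if $r=0$.*

We add three remarks.

1. $T$ is the size at which the first large cluster chooses a side. Half of its first $T$ points are wrong, and all later errors are of lower order.
2. If $\sigma/\gamma=n^\alpha$ with $0<\alpha<1/2$, the error is asymptotic to $(\sqrt{1-\alpha}-\sqrt{1-2\alpha})^2n^{2\alpha}\log n$.
3. The extra condition on $\nu$ only ensures that this cluster keeps growing beyond $n/2$ points while it is undecided.

### 3.1 Information-Theoretic Limits

The sharp threshold for exact recovery in this model is $\sigma_*/\sqrt8$ [3, 1]. At that noise level, sum linkage misclusters one point in sixteen. The simplest local rule repairs these errors.

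**Theorem 3** *Suppose Assumptions 1 and 2 hold and $\sigma\le(1-\delta)\sigma_*/\sqrt8$ for a fixed $\delta>0$. Encode the output of* SUM-LINKAGE *as $\hat x\in\{\pm1\}^n$. With probability tending to one, $O(\log n/\log\log n)$ updates $\hat x\leftarrow\mathrm{sign}(W\hat x)$ give $\hat x=\pm x$.*

For the weaker goal of $o(n)$ errors, the leading eigenvector of $W$ works whenever $\sigma=o(\gamma\sqrt n)$. Theorem 2 shows that sum linkage loses exactly a factor $\sqrt{\log n}$ for this goal.

## 4 Proof Outlines

Complete proofs are in the appendix.

**Outline of proof of Theorems 1 and 2**

Set $\sigma=1$ and $\theta=\gamma/2$. After a few pairs have formed, one cluster $S$ takes part in every merge. Let $M_t$ be its label sum when it has $t$ points. The gain between $S$ and an outside point $j$ is
$$\nu t+B_j(t)+\theta x_jM_t,$$
where the $B_j$ are independent random walks. At each step the highest particle is removed and its label is added to $M$.

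While $|M_t|\ll\theta^{-2}$, the highest particle follows a deterministic curve $b_t$. In this phase $M$ satisfies a linear integral equation with noise. The curve is not explicit, but the substitution
$$M_t=Y_t\exp(2\theta^2t+2\theta b_t)$$
makes $Y_t$ an average of its own past values plus a noise term. The noise gives $Y$ a size of about $\theta^{-1}$. Hence $|M_t|$ reaches about $\theta^{-2}$ when the exponential equals $\theta^{-1}$, which happens at $t\sim T$.

We then use an exact formula for the odds of the next label. It shows that within $o(T)$ further steps, $S$ almost stops accepting the minority class. A deterministic argument handles the merges that remain after $S$ exhausts the majority class.

**Outline of proof of Theorem 3**

The first update leaves $o(n)$ errors. Each later update divides their number by at least a constant times $\log n$.

## 5 Discussion

Irrevocable greedy merging is compatible with noise on the scale of the minimax threshold. Our results cover one symmetric split with Gaussian noise. They do not cover deeper hierarchies, similarities that vary within blocks, or degree-based modularity on graphs.

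For $\nu=0$ and $r^2\ge1/2$ we prove only a lower bound. We conjecture that the formula in Theorem 2 holds there as well, because a cluster that stops early passes its imbalance to the remaining points.

## A Proof of Theorems 1 and 2

The proof has seven parts.

1. We reduce the algorithm to the growth of one cluster.
2. We construct the curve $b$ and bound its derivative.
3. We show that the highest particles follow $b$.
4. We compute the odds of the next label.
5. We find when symmetry breaks.
6. We show that the cluster then commits to one class.
7. We analyze the remaining merges.

Rescale so that $\sigma=1$, and put $\theta=\gamma/2$ and $\ell=\log n$. Then $\theta\le n^{-c_0}$, $\theta\sqrt n\to\infty$ and $T\asymp\theta^{-2}\ell$. By passing to subsequences, assume $T/n\to\rho\in[0,\infty]$. In Theorem 2, $\rho=r^2$.

Fix $\bar\rho\in(1/2,1)$, with $\bar\rho>\rho$ if $\rho<1$. Fix a constant $K\ge8$ with $\theta^2KT\ge400\ell$. Our time horizon is $\bar t=\lfloor\min(KT,\bar\rho n)\rfloor$, so that
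$$\theta^{-2}\le\bar t\le C\theta^{-2}\ell.$$

Positive constants $c,C$ may change from line to line, and $\tilde O$ hides powers of $\ell$. "Almost always" means with probability $1-O(n^{-2})$. We write $\Phi,\varphi$ for the standard Gaussian distribution function and density.

### A.1 Reduction to one growing cluster

Define $a\sim2\sqrt\ell$ by $\Phi(-a)=\ell^{1/5}/n^2$. A pair $\{i,i'\}$ is *heavy* if $Z_{ii'}>a$. An *extension* of that pair is a point $j$, belonging to no heavy pair, with $Z_{ij}+Z_{i'j}>a$.

Let $X$ consist of all points in heavy pairs and all extensions. Let $\mathcal D$ record these pairs and extensions, the labels on $X$, and the noise inside $X$.

**Lemma 4** *With probability tending to one, $\mathcal D$ is such that $|X|\le\ell$ and the following hold.*

1. *Up to the formation of the first cluster $S$ with at least three points, all merges occur inside $X$ and are determined by $\mathcal D$.*
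2. *At that moment, any two clusters other than $S$ have gain at most $2.1\sqrt\ell$.*
3. *Given $\mathcal D$, the remaining labels and noise have density at most $\exp(\ell^{1/5})$ with respect to their original product law.*

**Proof** With probability tending to one, the heavy pairs form a matching of size $(1/2+o(1))\ell^{1/5}$. Gaussian tail estimates give $\Phi(-a/\sqrt2)\asymp\ell^{1/10}a^{-1/2}/n$. Hence the number of extensions has order $\ell^{1/20}$. Replacing $a$ by $a+10\theta$ does not change these orders. So some heavy pair and one of its extensions both exceed this higher level.

Until $S$ forms, either this pair or its extension offers a gain above $a+4\theta$. Indeed, by induction, every earlier merge joined a heavy pair. Any gain involving a point outside $X$ is at most $a+4\theta$. This proves the first claim. The second is a Gaussian union bound over singletons and heavy pairs.

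Given $\mathcal D$, the other entries are conditioned only to create no further heavy pairs or extensions. These conditions are decreasing events. By Harris's inequality, their joint probability is at least $\exp(-(1/2+o(1))\ell^{1/5})$. □

Fix such a $\mathcal D$, and give the remaining variables their product law. The *growth process* repeatedly merges $S$ with its best neighbor. On actual inputs it agrees with Algorithm 1 as long as its gains exceed $2.1\sqrt\ell$. By Lemma 4, failure probabilities of $\exp(-c\ell^{1/3})$ for the growth process become $o(1)$ for the algorithm.

Call the $m=n-|X|$ points outside $X$ *particles*. We add points to $S$ one at a time, starting from the empty set. Step $t$ adds its $(t+1)$st point, whose label is $y_t$. The step is *ordinary* if this point is a particle, which we then call removed. At most $\ell$ steps are not ordinary. Put
$$M_t=\sum_{s<t}y_s,\qquad \|M\|_t=\max_{s\le t}|M_s|,$$
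and interpolate $M$ linearly.

When a point joins $S$, its entries to the surviving particles have not yet been used. We may therefore generate these entries from independent Brownian motions $B_j$, independent of the labels. A survivor's gain at time $t$ is $\nu t+h_j(t)$, where
$$h_j(t)=B_j(t)+\theta x_jM_t.$$
Let $H_t$ be the largest $h_j(t)$ among survivors.

**Lemma 5** *Fix $\delta>0$. Almost always, $H_t\ge\max(2.15\sqrt\ell,\delta\sqrt t)$ for $3\le t\le(1/2-\delta)n$.*

**Proof** For any fixed $M$, we have $\mathbb P(B_j(t)+\theta x_jM>\delta\sqrt t)\ge1/2-\delta/2$. A union bound over integers $t,M$ shows that more than $t$ particles exceed this level. One of them survives. This proves the claim for $t\ge5\ell/\delta^2$.

For smaller $t\ge3$, at least $n^{0.1}$ particles have $B_j(t)>2.2\sqrt\ell$, and $\theta|M_t|=o(1)$. □

### A.2 The limiting boundary

We use the theorem of Ekström and Janson [10], specialized to the uniform law. For $0<s<1$, define
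$$F(s,y)=\sup_\chi\mathbb E\big[\mathbf 1\{\chi=s,\ y+B(s)<0\}-\chi\big],\qquad \psi(s)=\frac{\sup\{y:F(s,y)>0\}}{\sqrt s},$$
where $\chi$ ranges over stopping times in $[0,s]$. Their theorem states that $\bar\tau=\inf\{s>0:B(s)\ge\sqrt s\,\psi(s)\}$ is uniform on $(0,1)$, and that
$$F(s,y)=\mathbb P(\bar\tau>s,\ B(s)>y).$$

**Lemma 6** *Fix $s_0<1$. On $(0,s_0]$, $\psi$ is locally Lipschitz and $-C_1/s\le\psi'(s)\le0$ almost everywhere. Also $\Phi(-\psi(s))\le s$, and $\psi(s)\sim\sqrt{2\log(1/s)}$ as $s\downarrow0$.*

**Proof** For $q>1$, let $F_q$ be the value when the cost $\chi$ is replaced by $q\chi$. Brownian scaling gives $F_q(s,y)=F(qs,\sqrt q\,y)$. Since $F_q\le F$, the function $\psi$ is nonincreasing.

Taking $\chi=s$ gives $\Phi(-\psi(s))\le s$. If $\psi(s)\ge0$, monotonicity and the reflection principle give
$$\delta s=\mathbb P\big((1-\delta)s<\bar\tau\le s\big)\le2\Phi\big(-\sqrt{1-\delta}\,\psi(s)\big).$$
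These bounds prove finiteness and the asymptotic formula.

For the lower bound on $\psi'$, choose $L$ with $\Phi(-L)=(1-s_0)/2$. The function $y\mapsto\mathbb P(\bar\tau>r\mid B(r)=y)$ is nonincreasing. For $r\le s_0$, it is therefore at least $(1-s_0)/2$ on $y\le-L\sqrt r$. Hence
$$F(r,-L\sqrt r-e)-F(r,-L\sqrt r)\ge c\min(1,e/\sqrt r).$$
Also $F_q\ge F-(q-1)$. For $q$ near 1 and $e=C_1(q-1)\sqrt s$, we obtain
$$F_q(r,-L\sqrt r-e)\ge qF(r,-L\sqrt r)\qquad(0<r\le s).\tag{1}$$

Take $-L\sqrt s<y<\sqrt s\,\psi(s)$ and a rule $\chi$ with positive value from $y$. Let $\xi$ be the first time $r$ at which $y+B(r)=-L\sqrt{s-r}$. A path can collect the reward only if $\xi<s$. Thus
$$\mathbb E\big[\mathbf 1\{\xi\le\chi,\ \xi<s\}\,F(s-\xi,-L\sqrt{s-\xi})\big]-\mathbb E(\chi\wedge\xi)>0.$$
From $y-e$, use the same rule until $\xi$ and then continue optimally at cost $q$. By (1), the value is at least $q$ times this positive quantity. Therefore $\psi(qs)\ge\psi(s)-C_1(q-1)$. □

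Apply the lemma with $s_0>\bar\rho$, and set $\psi_t=\psi(t/m)$ and $b_t=\sqrt t\,\psi_t$. The times $\bar\tau_j$ at which $B_j$ first reaches $b$ are independent and uniform on $(0,m)$. We have
$$\frac{\psi_t-2C_1}{2\sqrt t}\le b_t'\le\frac{\psi_t}{2\sqrt t},\qquad |b_t'|\le C\sqrt{\ell/t}\quad(t\ge1/2).\tag{2}$$
Also $|b_t|\le C\sqrt\ell$ on $[0,1]$.

At each time, either $\psi_t\ge4C_1$, or $t\ge cn$ and $|\psi_t|\le C$. In the second case $(1+|\psi_t|)/\sqrt t=o(\theta)$. Moreover, $b_t-b_s\le\psi_s(\sqrt t-\sqrt s)$ for $s<t$. Checking the two cases gives
$$\theta+b_s'\ge c\Big(\theta+\frac{|\psi_s|}{\sqrt s}\Big),\qquad 2\theta+2b_s'-\frac{b_t-b_s}{t-s}\ge0.\tag{3}$$

### A.3 The highest particles follow the boundary

Let $B^\pm_t$ be the largest $B_j(t)$ among survivors of class $\pm$.

**Lemma 7** *Let $\bar t^{\,0.9}\le A=o(n)$ be deterministic. Almost always, every integer $t\le\bar t$ with $\|M\|_t\le A$ satisfies*
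$$|B_t^\pm-b_t|\le C\sqrt{A\ell}.$$
*If also $t\ge cn$, then $B_t^\pm\ge b_t-o(\sqrt n)$.*

**Proof** Fix a class. Within it, the removed particle is always the highest. By time $s\le t$, the number removed lies within $A$ of $s/2$. Place removed particles at $+\infty$, and let $U_s(y)$ count the particles of this class above $y$.

The deterministic counterpart is $V_s(y)=\frac12[s+mF(s/m,y/\sqrt m)]$, with $V_0(y)=\frac m2\mathbf 1\{y<0\}$. Write $\mathsf P_u$ for convolution with $\mathcal N(0,u)$. Dynamic programming gives
$$\mathsf P_uV_s\le V_{s+u}\le\mathsf P_u\max\big(V_s,(s+u)/2\big).\tag{4}$$

Split $[0,t]$ into $O(\bar t^{\,0.1})$ batches of lengths $u\le A$. In a batch $[s,s+u]$, allowing no further removals gives a lower bound on $U_{s+u}$. This bound has conditional mean $\mathsf P_uU_s$.

For an upper bound, send the top $N=\lfloor(s+u)/2+A\rfloor$ particles to $+\infty$ at the start of the batch, counting those already there. Give particles of equal rank in the two systems the same increments. Domination of the order statistics survives each increment and each actual removal. This upper bound has conditional mean $\mathsf P_u\max(U_s,N)$.

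Both bounds are sums of conditionally independent indicators. Chernoff's inequality, on a grid of quantiles, bounds their errors uniformly in $y$ by $\zeta\max(\text{mean},A)$, where $\zeta=C\sqrt{\ell/A}$. Use (4), $V_s\ge s/2$ and $U_s\ge s/2-A$. Induction shows that after $i$ batches,
$$(1-\zeta)^{i+1}V_s-3A\le U_s\le(1+\zeta)^{i+1}(V_s+3A).\tag{5}$$
In particular, $|U_s-V_s|\le CA$ wherever either count is $O(\bar t)$.

Let $v=\lceil C'A\rceil$ with $C'$ large. Almost always, $b$ and all the $B_j$ oscillate by at most $C\sqrt{A\ell}$ on intervals of length $v$. This settles $t\le v$.

For $t>v$, (5) leaves at most $CA$ survivors above $b_{t-v}$ at time $t-v$. The class loses more particles than this in the next $v$ steps. So a particle that was below $b_{t-v}$ becomes the highest at some step. The upper bound on $B_t^\pm$ follows.

For the lower bound, (5) gives $mF(t/m,B_t^\pm/\sqrt m)\le CA$. An independent Brownian motion first reaches $b$ during $(t,t+v]$ with probability $v/m$. It must therefore do so from below $B_t^\pm$ with probability at least $1/m$. Gaussian tails give $b_t\le B_t^\pm+C\sqrt{A\ell}$.

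Finally, for fixed $e>0$, continuity bounds $F(s,\sqrt s\,\psi(s)-e)$ away from zero on compact intervals. When $t\ge cn$, (5) therefore gives a survivor above $b_t-e\sqrt m$. □

### A.4 The odds of the next label

Consider an observer who sees the labels of absorbed points, their entries to points of $X$ outside $S$, and the winning gains. At step $s$, the observer learns that every survivor satisfies $h_j(s)<L_s$, for an observed level $L_s$. At ordinary steps, $L_s=H_s$. We set $L_s=\infty$ when no comparison is made, as for the second point of a pair.

The likelihood of these observations factors over survivors. Given the observations, the surviving pairs $(x_j,B_j)$ are therefore independent, each conditioned only on these inequalities.

Let $\mathcal G_t$ contain the observations through the winning gain at step $t$, before an absorbed particle's label and entries are revealed. At an ordinary step, put $\bar y_t=\mathbb E[y_t\mid\mathcal G_t]$.

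For $\lambda\in[-1,1]$, condition a standard Gaussian walk on
$$B(t)=H_t-\lambda\theta M_t,\qquad B(s)<L_s-\lambda\theta M_s\quad(s<t).$$
Let $p(\lambda)$ be the density of this endpoint times the conditional probability of the inequalities. Let $d(\lambda)=(d_0,\dots,d_{t-1})$ be the conditional means of the increments. Bayes' rule and differentiation of the Gaussian density give
$$\bar y_t=\tanh\Big(\frac12\log\frac{p(1)}{p(-1)}\Big)=\tanh\Big(\frac\theta2\int_{-1}^1\sum_{s<t}y_sd_s(\lambda)\,d\lambda\Big).\tag{6}$$
For an integer $0\le t'<t$ and $\mu=M_t/(t-t')$, summation by parts gives
$$\sum_{s<t}y_sd_s=\mu\sum_{s=t'}^{t-1}d_s-\sum_{r=1}^{t-1}(d_r-d_{r-1})\big[M_r-\mu(r-t')_+\big].\tag{7}$$

**Lemma 8** *The sequence $d_s(\lambda)$ is nondecreasing. Almost always, for all ordinary $t\le\bar t$ and all $\lambda\in[-1,1]$,*
$$\sum_r(d_r-d_{r-1})\sqrt{\min(r,t-r)}\le C\ell^{3/2},\qquad |\bar y_t|=\tilde O(\theta)(1+\theta\|M\|_t).$$

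**Proof** Swapping two adjacent increments so that the smaller comes first preserves the density and all the constraints. Thus $d_s\le d_{s+1}$.

A standard Gaussian vector conditioned on an event of probability $\pi$ has a mean of squared norm at most $2\log(1/\pi)$. Apply this in the hyperplane with the prescribed endpoint. It gives $\|d(\lambda)\|_2^2\le2\log(1/p(\lambda))$. Since $(\log p)'=\theta\sum y_sd_s$, the function $\sqrt{2\log(1/p)}$ has Lipschitz constant at most $\theta\sqrt t\le C\sqrt\ell$.

Next we bound $p(1)+p(-1)$ from below. Each $L_s$ is at least the maximum of $cn$ conditionally independent, identically distributed values. Almost always, it therefore cuts off conditional probability at most $C\ell/n$. So a fresh particle satisfies all earlier inequalities with probability $q_t\ge n^{-C}$.

The conditional density of $H_t$ is at most $m(p(1)+p(-1))/q_t$, and almost always $|H_t|\le n$. Hence almost always $p(1)+p(-1)\ge n^{-C}$. By the Lipschitz bound, $\|d(\lambda)\|_2\le C\sqrt\ell$ for all $\lambda$.

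Monotonicity now gives $|d_s|\le C\sqrt{\ell/\min(s+1,t-s)}$. Summing over dyadic blocks from each end proves the first estimate.

Let $Q_t=\max_{r<r'\le t}|M_{r'}-M_r|/\sqrt{r'-r}$, over integer times. Equations (6) and (7), with $t'=0$, give $|\bar y_t|\le C\theta\ell^{3/2}Q_t$. By Azuma's inequality, intervals of length at most $\theta^{-2}\ell^{-4}$ contribute at most $C\sqrt\ell+C\ell^{-1/2}Q_t$ to $Q_t$. Longer intervals contribute at most $2\theta\ell^2\|M\|_t$. This proves the second estimate. □

### A.5 The time at which symmetry breaks

Put
$$A=\theta^{-2}e^{-\ell^{1/3}},\qquad \varepsilon=C\sqrt{A\ell},\qquad \eta=\theta\varepsilon=e^{-(1/2+o(1))\ell^{1/3}}.$$
Choose $C$ so that Lemma 7 gives
$$|B_t^\pm-b_t|+\theta|M_t|<\varepsilon\quad\text{while }\|M\|_t\le A.\tag{8}$$
Define $G_t=\exp(2\theta^2t+2\theta b_t)$ and $Y_t=M_t/G_t$. By (3), $G$ increases from $G_0=1$.

Let $\tau_j$ be the removal time of particle $j$. For integer $t$, set
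$$g_t(s,y)=\mathbb P\big(y+B(t-s)>b_t+\varepsilon\big),\qquad N_t=\sum_jx_j\,g_t\big(\tau_j\wedge t,B_j(\tau_j\wedge t)\big).$$

**Lemma 9** *For $0\le s<t\le\bar t$, let*
$$\Pi_t(s)=2\Phi\Big(-\frac{b_t-b_s+2\theta(t-s)}{\sqrt{t-s}}\Big).$$
*This is a distribution function on $[0,t]$, with an atom at zero. Almost always, for all real $1\le t\le\bar t$ with $\|M\|_t\le A$, we have $N_{\lfloor t\rfloor}=\tilde O(\theta^{-1})$ and*
$$Y_t=\int Y_s\,d\Pi_t(s)+\frac{2N_{\lfloor t\rfloor}+\tilde O(\eta)(\theta^{-1}+\|M\|_t)}{G_t}.\tag{9}$$

**Proof** The second inequality in (3) says that $\Pi_t$ is nondecreasing. Also $\Pi_t(s)\to1$ as $s\uparrow t$.

First let $t$ be an integer. By Lemma 6, the indicators $I_j=\mathbf 1\{B_j(t)>b_t+\varepsilon\}$ have total mean at most $t$. Given the run, $\sum_jx_jI_j-N_t$ is a sum of at most $t$ independent, bounded, centered terms. This is because the paths after removal are never used. Bernstein's inequality for these two sums gives the bound on $N_t$.

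By (8), survivors contribute zero to $N_t$. At an ordinary step $s<t$, write
$$u=t-s,\qquad z_s=\frac{b_s-b_t}{\sqrt u},\qquad \Phi_\pm=\Phi\Big(\frac{H_s\pm\theta M_s-b_t-\varepsilon}{\sqrt u}\Big).$$
The particle removed at this step contributes $y_s(\Phi_++\Phi_-)/2-(\Phi_+-\Phi_-)/2$. By (8),
$$\frac{\Phi_++\Phi_-}2=\Phi(z_s)+O\Big(\frac\varepsilon{\sqrt u}\Big),\qquad \frac{\Phi_+-\Phi_-}2=\frac{\theta M_s\varphi(z_s)}{\sqrt u}+O\Big(\frac{\theta|M_s|\varepsilon}{u}\Big).$$

The first error is $\mathcal G_s$-measurable. Its sum against $y_s-\bar y_s$ is $O(\varepsilon\ell)$ by Azuma's inequality. Its sum against $\bar y_s$ is $\tilde O(\varepsilon)(1+\theta\|M\|_t)$ by Lemma 8. The second error and the non-ordinary steps obey the same bound. Thus
$$N_{\lfloor t\rfloor}=\int_0^t\Phi(z_s)\,dM_s-\theta\int_0^t\frac{M_s\varphi(z_s)}{\sqrt{t-s}}\,ds+\tilde O(\varepsilon)(1+\theta\|M\|_t).\tag{10}$$
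Replacing sums by integrals, and integer $t$ by real $t$, costs only $\tilde O(1+\theta\|M\|_t)$. Indeed, (2) bounds both partial derivatives of $z_s$ by $C\sqrt{\ell/(s(t-s))}$ for $s\ge1$.

Now put $w_s=z_s-2\theta\sqrt{t-s}$, so that $\Pi_t(s)=2\Phi(w_s)$. We have the exact identities
$$\varphi(w_s)=\varphi(z_s)\frac{G_s}{G_t},\qquad \partial_sw_s=\partial_sz_s+\frac{\theta}{\sqrt{t-s}}.$$
After integration by parts, the two integral terms in (10) equal
$$\frac{M_t}2-\int_0^tM_s\varphi(z_s)\,\partial_sw_s\,ds=\frac{G_t}2\Big(Y_t-\int Y_s\,d\Pi_t(s)\Big).\qquad\square$$

**Proposition 10** *Fix $\delta>0$. With probability at least $1-\exp(-c\ell^{1/3})$:*

1. *$|M_t|\le\theta^{-2}n^{-c}$ for $t\le\min((1-\delta)T,\bar t)$.*
2. *If $(1+\delta)T\le\bar t$, then $|M|$ reaches $A$ by time $(1+\delta)T$.*

**Proof** For $t\asymp\bar t$, Lemma 6 gives
$$\log G_t=2\theta^2t+2\theta\sqrt{2t\log(n\theta^2)}+o(\ell).$$
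By the definition of $T$, we have $G_t\le\theta^{-1}n^{-c}$ in the range of the first claim. In the setting of the second, $G_{(1+\delta)T}\ge\theta^{-1}n^c$.

*Step 1: the upper bound.* Run an auxiliary Markov chain from $\omega_0=t$, drawing $\omega_{i+1}$ from $\Pi_{\omega_i}$. Stop it when it enters $[0,1]$. By (2), a step from $s>1$ has length at least $s/\ell$ with probability at least $c$. The expected number of steps is therefore $O(\ell^2)$.

Iterate (9), and let $Y^*$ be the supremum of $|Y_t|$ while $t\le\bar t$ and $\|M\|_t\le A$. Since $G$ increases, $Y^*\le\tilde O(\theta^{-1})+\tilde O(\eta)Y^*$. So $Y^*=\tilde O(\theta^{-1})$, which proves the first claim. The same iteration now gives
$$Y_t=2\,\mathbb E_\omega\sum_{i:\,\omega_i>1}\frac{N_{\lfloor\omega_i\rfloor}}{G_{\omega_i}}+\tilde O(\eta\theta^{-1}).\tag{11}$$
For the second claim, take $t=\lfloor(1+\delta)T\rfloor$. We must show that the sum in (11) is unlikely to be small.

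*Step 2: replacement by independent terms.* Define $\bar N_s$ as $N_s$, with $\bar\tau_j$ in place of $\tau_j$. Use the filtration that reveals all labels at time zero and the paths as time passes. Stop everything when $|M|$ first exceeds $A$ or (8) first fails.

The processes $r\mapsto g_s(r,B_j(r))$ are orthogonal martingales in $[0,1]$. Thus the second moment of the stopped difference $N_s-\bar N_s$ is the sum of the second moments of its terms.

Only particles with $\alpha_j=\tau_j\wedge\bar\tau_j<s$ contribute. Their expected number is at most $2s$. Those with $\alpha_j$ within $2\sqrt\eta\,\theta^{-2}$ of $0$ or $s$ contribute $O(\sqrt\eta\,\theta^{-2})$ in total.

Any other contributing particle is within $\varepsilon$ of $b$ at time $\alpha_j$. Put $u=\eta\theta^{-2}$. The particle exceeds $b+\varepsilon$ at an integer time within the next $u$ steps, except with probability
$$O\Big(\frac{\varepsilon+u\sqrt{\ell/\alpha_j}}{\sqrt u}\Big)=\tilde O(\eta^{1/4}).$$
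Once it does, both stopped times have occurred. Over these $u$ steps, its martingale has quadratic variation $O(u/(s-\alpha_j-u))=O(\sqrt\eta)$. Hence the stopped difference has second moment $\tilde O(\eta^{1/4}\theta^{-2})$.

By Markov's inequality, outside an event of probability $\tilde O(\eta^{1/16})$, the condition $\|M\|_t\le A$ implies
$$\Big|Y_t-\sum_jx_j\Gamma(\bar\tau_j)\Big|\le2\eta^{1/16}\theta^{-1},\tag{12}$$
where $\Gamma$ is the deterministic function
$$\Gamma(r)=2\,\mathbb E_\omega\sum_{i:\,\omega_i>1}\mathbf 1\{r<\lfloor\omega_i\rfloor\}\frac{g_{\lfloor\omega_i\rfloor}(r,b_r)}{G_{\omega_i}}\in[0,C\ell^2].$$

*Step 3: anti-concentration.* Put $J=\exp(\ell^{1/10})$, and define $s_1$ by $G_{s_1}=J$. Then $s_1\ge c\theta^{-2}/\ell$. For $s\ge s_1$, (3) and Lemma 6 give
$$\Pi_s(s/2)\le\exp\big(-c(\theta\sqrt s+|\psi_s|)^2\big)\le G_s^{-c}\le J^{-c}.$$
So the chain visits $[s_1/2,s_1]$ with probability $1-o(1)$. For integers $s\in[s_1/2-1,s_1]$, we have $g_s(r,b_r)\ge c$ whenever $s/\ell\le s-r\le2s/\ell$. Therefore $\int\Gamma\ge\theta^{-2}J^{-2}$.

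Since $\Gamma\le C\ell^2$ and $\Gamma$ is supported on $[0,\bar t]$, the set $\{\Gamma\ge J^{-3}\}$ has measure at least $\theta^{-2}J^{-3}$. Almost always, at least half that many of the $\bar\tau_j$ fall in it.

The signs $x_j$ are independent of these times. We apply Erdős's inequality [11]: a sum of independent uniform signs with $k$ coefficients at least $h$ lies in an interval of length $w$ with probability $O((1+w/h)/\sqrt k)$. It gives
$$\mathbb P\Big(\Big|\sum_jx_j\Gamma(\bar\tau_j)\Big|\le3\eta^{1/16}\theta^{-1}\Big)\le C\eta^{1/16}J^5\le e^{-c\ell^{1/3}}.$$
Outside the exceptional events, $\|M\|_t\le A$ and (12) would give $|M_t|\ge\eta^{1/16}\theta^{-2}n^c>A$. This contradiction proves the second claim. □

### A.6 The cluster commits to one class

**Proposition 11** *Let $\rho<1$, and let $\delta>0$ be small. With probability at least $1-\exp(-c\ell^{1/3})$, the growth process reaches a cluster containing all but $o(T)$ points of one class. The number of points it contains from the other class is within $3\delta T$ of $T/2$. If $\rho<1/2$ or $\nu\sqrt n\to\infty$, all gains of the growth process up to that moment exceed $2.1\sqrt\ell$.*

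**Proof** If $\rho=0$, put $t'=0$. Otherwise, let $t'$ be the first ordinary step after $(1-2\delta)T$. Put $\mu_t=M_t/(t-t')$.

Let $\tau$ be the first step $t\ge(1-\delta)T$ with $|\mu_t|\ge A/(2T)$. Proposition 10 gives $(1-\delta/2)T\le\tau\le(1+\delta)T$. By symmetry, assume $\mu_\tau>0$.

We work until time $\bar t$ if $\rho=0$. If $\rho>0$, we work until $\mu_t$ reaches $\ell^{-1/4}$ or $t$ reaches $\tau+T\ell^{-1/8}$. In both ranges, $\mu_t\le1-c$.

*Step 1: the main term in (7).* At ordinary steps in this range with $M_t>0$, we claim that
$$D_t:=\frac12\int_{-1}^1\sum_{s=t'}^{t-1}d_s(\lambda)\,d\lambda\ge c\sqrt T.\tag{13}$$
If $\rho=0$, then $D_t=H_t$, and Lemma 5 applies.

Suppose $\rho>0$. Given only its endpoint, the walk's value at $t'$ is a Gaussian variable $\xi$. Its mean is $(t'/t)(H_t-\lambda\theta M_t)$ and its variance is $v=t'(t-t')/t$. One constraint is $\xi<e$, where $e=H_{t'}-\lambda\theta M_{t'}$.

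The conditional probability of the other constraints decreases with $\xi$. So the mean of $\xi$ under all the constraints is at most
$$\mathbb E[\xi\mid\xi<e]\le\mathbb E\min(\xi,e)\le\frac{\mathbb E\xi+e}2-\sqrt{\frac v{2\pi}}.$$
Averaging over $\lambda$ gives
$$D_t\ge\frac{H_t-H_{t'}}2+\frac{t-t'}{2t}H_t+\sqrt{\frac v{2\pi}}.$$

Here $\|M\|_t=o(n)$. Lemma 7 therefore gives $H_t\ge b_t-o(\sqrt n)$, and (8) gives $H_{t'}=b_{t'}+o(\sqrt n)$. By (2), $D_t\ge(c\sqrt\delta-C\delta-o(1))\sqrt n$, with these constants independent of $\delta$. This proves (13) for small $\delta$.

*Step 2: the imbalance keeps growing.* We show by induction over ordinary steps that
$$\bar y_t\ge\tanh(c\sqrt\ell\,\mu_t)\ge\mu_t.\tag{14}$$
We have $\mu_{s+1}-\mu_s=(y_s-\mu_s)/(s+1-t')$. If (14) holds before $t$, Azuma's inequality gives
$$\mu_t\ge\mu_r-C\sqrt{(t-r)\ell}/T\qquad(\tau\le r\le t).$$
In particular, $\mu_t\ge A/(4T)=n^{-o(1)}$. The same inequality holds for $(1-\delta)T\le r<\tau$, since then $\mu_r\le\mu_\tau$. For earlier $r$, Proposition 10 gives $M_r\le\min(r,\theta^{-2}n^{-c})$.

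Together, these bounds give, for every $r<t$,
$$M_r-\mu_t(r-t')_+\le\theta^{-1}n^{-c}\sqrt{\min(r,t-r)}.$$
Equations (6), (7), (13) and Lemma 8 now yield
$$\bar y_t\ge\tanh\big(c\theta\sqrt T\,\mu_t-n^{-c}\big).$$
This implies the first inequality in (14). The second follows from concavity and $\mu_t\le1-c$.

While $\mu_t\le\ell^{-1/4}$, its mean increment at an ordinary step is at least $c\min(\sqrt\ell\,\mu_t,1)/T$. Its accumulated martingale error and non-ordinary increments are $o(A/T)$. Thus $\mu_t$ doubles every $O(T/\sqrt\ell)$ steps until it reaches $\ell^{-1/2}$. This takes $O(\ell^{1/3})$ doublings. It then reaches $\ell^{-1/4}$ in $O(T\ell^{-1/4})$ more steps. The total time is $O(T\ell^{-1/6})$, which is within the range considered.

*Step 3: the positive class is exhausted.* Suppose $\rho=0$. From now until $\bar t$, (14) bounds the probability of a negative label at an ordinary step by $e^{-c\ell^{1/4}}$. So only $o(T)$ more negative points are absorbed.

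Almost always, $|B_j(t)|\le4\sqrt{t\ell}<\theta t/4$ for all $j$ and all integers $t\in[\bar t,n]$. By induction, $M_t\ge t/2$ from time $\bar t$ on, and every positive survivor beats every negative one. All positive particles are therefore absorbed, with gains at least $\theta t/4$.

Suppose $\rho>0$. We have reached an imbalance $M^*\ge cn\ell^{-1/4}$. Call a particle *wild* if $\max_{s\le n}|B_j(s)|\ge\theta M^*/4$. Almost always, there are at most $ne^{-c\sqrt\ell}=o(M^*)$ wild particles.

While a non-wild positive particle survives, induction gives $M_t\ge M^*/2$. That particle offers a gain above $\theta M^*/4$ and beats every non-wild negative particle. So all but $o(T)$ positive points are absorbed, along with $o(T)$ further negative points.

In both cases, the cluster had $(1-\delta)T/2+o(T)$ negative points at time $(1-\delta)T$. It gained at most $2\delta T+o(T)$ more. This proves the counts.

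It remains to check the earlier gains. Lemma 5 covers times up to $(1/2-\delta)n$, which suffices if $\rho<1/2$. At later times with $\|M\|_t=o(n)$, Lemma 7 gives $H_t\ge-C\sqrt n$. If $\nu\sqrt n\to\infty$, then $\nu t+H_t>2.1\sqrt\ell$. □

### A.7 The remaining merges

Assume the hypotheses of Theorem 1. By Lemma 4 and Proposition 11, Algorithm 1 reaches a cluster $P$ with label sum at least $cn$, after naming the classes suitably. Its complement has at least $cn$ points, of which $q=o(T)$ are positive.

From here we use only the standard bound $\|Z\|_2\le3\sqrt n$, which holds with probability tending to one. Put $k=C_2(\theta^{-2}+q)=o(T)$, with $C_2$ large.

At a later stage, let $P'$ be the cluster containing $P$, and let $r=|P'\setminus P|$. Let $Q$ be the largest other cluster. Let $d$ be the number of points outside $P'\cup Q$. While $r\le2k$, three facts hold.

1. Any other cluster $D$ with $|D|\ge k$ satisfies
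$$W(P',D)\le\nu n|D|-c\theta n|D|+3n\sqrt{|D|}\le-c'\theta n|D|.$$

2. If $d\ge k$, some merge has positive gain. To see this, sum the gains over all pairs of clusters other than $P'$. The sum involves at least $cnd$ entries, so its signal is at least $\theta(cnd-2qn)$. Its noise is at most $\|Z\|_2(\sqrt{nd}+d)\le6n\sqrt d$ in absolute value.

3. If $k\le r\le2k$, the gains of the merges that turned $P$ into $P'$ have a negative sum. This sum is at most $\nu nr-c\theta nr+\theta r^2+6n\sqrt r$.

As long as $d\ge k$, every merge has positive gain by fact 2. Each merge into $P'$ then adds fewer than $k$ points, by fact 1. Fact 3 now keeps $r<k$.

Once $d<k$, we have $W(P',Q)\le-c\theta n^2$. Any third cluster has gain at least $-\theta nk-3n\sqrt k=-o(\theta n^2)$ with $Q$. So $P'$ and $Q$ stay separate until they are the only two clusters, and $r$ stays below $2k$.

The final error is therefore within $3\delta T+O(k)$ of $T/2$. Letting $\delta\downarrow0$ proves Theorem 1, and the corresponding cases of Theorem 2.

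For the remaining cases of Theorem 2, take $t=\lfloor(1/2-\delta)n\rfloor$ if $\rho\ge1/2$. Take $t=\lfloor\bar\rho n\rfloor$ instead if $\rho\ge1$ and $\nu\sqrt n\to\infty$. Proposition 10 gives $\|M\|_t=o(n)$. The gain bounds at the end of Section A.6 show that the algorithm follows the growth process through time $t$.

One side of its output then contains $t/2-o(n)$ points of each class. Hence $\mathrm{err}\ge t/2-o(n)$. Let $\delta\downarrow0$ or $\bar\rho\uparrow1$, respectively, and recall that always $\mathrm{err}\le n/2$. □

## B Proof of Theorem 3

With $\sigma=1$, the hypothesis gives $\sqrt{2n\ell}\le(1-\delta)\theta n$. With probability tending to one,
$$\|Z\|_2\le3\sqrt n,\qquad \|Zx\|_\infty\le(1-\delta/2)\theta n,\qquad \mathrm{err}\le n/8,$$
where the last bound follows from Theorem 1. Orient $\hat x$ so that it differs from $x$ in $e\le n/8$ places. Then
$$x_i(W\hat x)_i\ge\theta(n-2e-1)-\nu n-|(Z\hat x)_i|.$$

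A point is wrong after the first update only if $|(Z\hat x)_i|\ge\theta n/2$. Since $\|Z\hat x\|_2\le3n$, at most $36\theta^{-2}=o(n)$ points are wrong.

Once $e=o(n)$, a point is wrong after the next update only if $|(Z(\hat x-x))_i|\ge\delta\theta n/4$. Since $\|Z(\hat x-x)\|_2^2\le36ne$, the new error is at most
$$\frac{576\,e}{\delta^2\theta^2n}=O(e/\ell).$$
After $O(\ell/\log\ell)$ updates, the error is less than one. □
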